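# Approximation Schemes for Min-Max Cycle Cover With Distance-Dependent Service Rates and a Fixed Number of Depots

Claude

*Autonomous unpublished manuscript*

***Abstract*—A fleet of $K$ vehicles serves $n$ Points of Interest (POIs) in the plane by radio, and we ask for closed tours whose longest duration is minimum. Known cycle cover algorithms replace the radio link by a disk and a fixed service time. On a real link, the rate decays with distance and service continues during travel. We give approximation schemes for this setting. We assume that all POIs share one nonincreasing rate function, that service is divisible and adds up over vehicles, and that the number of depot locations is fixed. The number $K$ is part of the input. A vehicle may serve one POI at a time while moving, one at a time while standing, or all POIs at once. For every fixed $\epsilon>0$, a randomized algorithm, polynomial in the input size and $K$, finds tours of duration at most $(1+\epsilon)OPT$ that meet all demands when distances are discounted by a factor $1+\epsilon$. No discount is needed if the rate decays at most polynomially, as the Shannon rate and the received power do under path loss. We also obtain a randomized $(1+\epsilon)$-approximation for min-max cycle cover with equal disk neighborhoods and indivisible service times, with exact radii and a fixed number of depot locations. For one depot, this improves the bound $7.75\,OPT+20.4r$ of Deng *et al.*, where $r$ is the time needed to travel one radius.**

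***Index Terms*—Min-max cycle cover, neighborhoods, UAV trajectory design, mobile data collection, wireless charging, polynomial-time approximation scheme.**

## I. Introduction

This paper concerns the planning of $K$ closed tours that jointly serve $n$ POIs from a distance, so that the last vehicle returns as early as possible. Two applications motivate the problem.

The first is data collection. A mobile sink or an Unmanned Aerial Vehicle (UAV) downloads a given volume from each sensor, one sensor at a time. It can approach a sensor and obtain a high rate, or it can stay on course and listen for longer. Sensors therefore compete for the same stretch of a tour.

The second is wireless charging. A vehicle radiates power to all sensors at once, and each sensor must accumulate a given amount of energy. Every part of every tour then affects every sensor.

Deng *et al.* [1] brought both remote service and service time into the min-max cycle cover problem. In their model, a vehicle stops within distance $R$ of a POI and spends a prescribed time there. For a single depot they proved the bound $7.75\,OPT+20.4r$, where $r$ is the time needed to travel distance $R$. This leaves two gaps. The guarantee is far from optimal and has an additive term. Moreover, the model omits the dependence of the rate on distance and the service that is possible in motion. Work on UAV communications includes these effects, but in the plane it relies on heuristics and locally optimal methods [2]–[4]. To our knowledge, no polynomial-time approximation scheme (PTAS) was known for these models, even for one vehicle.

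We close both gaps when the number of depot locations is fixed. Our scheme builds on the random dissections of Arora [5]. The difficulty is that a cut of the dissection is crossed by many vehicles, and also by radio links at all distance scales. We show that all this traffic can be described with logarithmically many bits. Short radio links across a cut are removed by projecting the serving position onto the side of the POI. The remaining links are grouped by scale, and their durations are rounded to a unit determined by a scale-weighted sum. Vehicle counts are rounded by adding thin cycles along the cut. Lemma 4 bounds the cost of these changes, and Lemma 5 counts the resulting descriptions.

We obtain the following results for every fixed $\epsilon>0$ and every fixed number of depot locations. All algorithms are randomized and run in time polynomial in the input size and $K$.

- For any common nonincreasing rate function, with divisible and additive service, we find tours of duration at most $(1+\epsilon)OPT$ that are feasible after distances are discounted by a factor $1+\epsilon$ (Theorem 1).
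- If the rate decays at most polynomially, the tours can be made exactly feasible (Corollary 1). This is a PTAS for data collection at the Shannon rate and for charging under path loss.
- For the rooted problem of [1], we give a PTAS with exact radii, indivisible service, and no additive term (Theorem 2). The case of zero radius and zero service times answers a question of Monroe and Mount [6].

The degrees of the polynomials are very large. These are results on approximability, and we report no simulations.

Section II defines the problems. Sections III and IV present the two schemes. Section V discusses earlier work, and Section VI concludes.

## II. Preliminaries

### A. System Model

Let $V$ be a set of $n$ POIs in the plane, where POI $v$ has demand $b_v>0$. There are $K$ vehicles of maximum speed 1. Vehicle $k$ has depot $s_k$, and the depots occupy at most $\kappa$ distinct locations.

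A nonincreasing function $f:[0,\infty)\to[0,1]$, normalized by $f(0)=1$, gives the service rate at each distance. Input numbers are rational, and $f(d)$ is computable from $d^2$ in polynomial time. Overestimates by a factor of at most $1+\epsilon$ suffice, since slowing the vehicles by that factor makes up for them. As usual, we ignore the precision of elementary geometric computations.

A *schedule* gives vehicle $k$ a 1-Lipschitz trajectory $p_k:[0,T_k]\to\mathbb R^2$ with $p_k(0)=p_k(T_k)=s_k$, and measurable functions $x_{kv}:[0,T_k]\to[0,1]$. Its *duration* is $\max_kT_k$. For $\lambda\ge1$, it is *$\lambda$-feasible* if

$$\sum_{k=1}^K\int_0^{T_k}x_{kv}(t)\,f\big(|p_k(t)-v|/\lambda\big)\,dt\ \ge\ b_v\qquad\text{for all }v\in V.\tag{1}$$

It is *feasible* if this holds with $\lambda=1$. Thus several vehicles may serve one POI, even simultaneously, without interference. We distinguish three modes.

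- *Unicast:* $\sum_vx_{kv}(t)\le1$ for all $k$ and $t$.
- *Hover:* as unicast, and also $x_{kv}(t)=0$ unless $p_k'(t)=0$.
- *Broadcast:* there is no further constraint, so one may take $x_{kv}\equiv1$.

We say that $f$ *decays at most polynomially* if there is a constant $\alpha$ with

$$f(d)\le\lambda^\alpha f(\lambda d)\qquad\text{for all }d\ge0,\ \lambda\ge1.\tag{2}$$

At altitude $H>0$, the received power $P(d)=P_0(H^2+d^2)^{-\alpha/2}$ satisfies (2). So does the Shannon rate $\log(1+P(d))$, because $\log(1+\lambda^\alpha y)\le\lambda^\alpha\log(1+y)$.

### B. Problem Definitions

The *min-max cycle cover problem with service rates* asks for a feasible schedule of minimum duration in a given mode. We write $OPT$ for the infimum.

In the *rooted min-max cycle cover problem with neighborhoods* [1], we are given a radius $R\ge0$ and service times $h(v)\ge0$. Each POI must be assigned to one vehicle whose tour comes within distance $R$ of it. The time of a tour is its length plus the service times of its POIs, and the largest tour time is to be minimized. The case $\kappa=1$ is the single-rooted variant of [1].

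## III. Approximation Scheme for the Min-Max Cycle Cover Problem With Service Rates

Let $\epsilon\le1/10$ with $1/\epsilon$ an integer. We prove guarantees of the form $1+O(\epsilon)$. The notation $O(\cdot)$ hides absolute constants, and $O^*(\cdot)$ hides constants that depend on $\epsilon$ and $\kappa$. Put $f_1(d)=f(d/(1+\epsilon))$.

### A. Algorithm Framework

We guess a bound $B$ on the duration and rescale time and distance so that $B=1$. Let $\gamma=\epsilon^2$ and $\delta=\epsilon^3$.

An *itinerary* of vehicle $k$ is a sequence of *waypoints* $a_0,\dots,a_{q_k}\in s_k+\delta\mathbb Z^2$ with $a_0=a_{q_k}=s_k$ and $1\le q_k\le1/\gamma$, in which consecutive waypoints are at distance at most $\gamma+2\delta$. A trajectory *follows* it if $T_k=q_k\gamma$ and $|p_k(i\gamma)-a_i|\le\delta$ for all $i$. The part between times $(i-1)\gamma$ and $i\gamma$ is its $i$th *leg*.

There are $O^*(1)$ itineraries, so we can enumerate how many vehicles use each of them. A *class* $j$ consists of the $i$th legs of all vehicles with one itinerary. It has $N_j\ge1$ legs, and we rename its two waypoints $a_j$ and $a'_j$. The number of classes is $J=O^*(1)$. We control the total duration of each class and balance the individual vehicles afterwards.

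**Algorithm 1**

1. Try all $B$ in a geometric sequence of ratio $1+\epsilon$ that starts at $\max_vb_v/K$ and ends just above $\sum_v(2|v-s_1|+b_v)$.
2. For each $B$, try all distributions of the vehicles over itineraries.
3. For each distribution, run the four steps below.
4. Return the shortest schedule found.

### B. Algorithm

#### 1) Step One: Discretize the Plane

Place a square of side $\Lambda=4/\epsilon$ around an integer point nearest to each depot location. While two squares are at distance less than $\Lambda/\epsilon$, delete one of them, multiply $\Lambda$ by $3+2/\epsilon$, and enlarge the remaining squares concentrically to side $\Lambda$. The deleted square remains covered.

We obtain at most $\kappa$ *regions* of side $\Lambda=O^*(1)$, at pairwise distance at least $\Lambda/\epsilon$. Each depot lies in a region, at distance at least $1/\epsilon$ from its boundary. A class belongs to the region of its depot.

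We choose a large constant $C=C(\epsilon,\kappa)$. We then choose $\Delta$ to be a sufficiently small constant multiple of $n^{-5}$, with $\epsilon^3/\Delta$ an integer, and put $\rho=\Delta/\epsilon$. Last, we choose a sufficiently small time unit $\theta=1/\mathrm{poly}(n)$.

Divide the regions into square *cells* of side $\Delta$. Each POI in a region is assigned to one cell that contains it. Place $1/\epsilon$ *ports* on each side of each cell, at the midpoints of equal subintervals. Within each cell, draw all segments between its ports and make their intersections vertices. This gives the *inner edges* of a graph $G$. Cells that share a side have separate copies of the ports on that side, and corresponding copies are joined by a *bridge*.

The graph $G$ is planar, as one sees by shrinking the cells slightly. The duration of an inner edge is its length, and the duration of a bridge is $\epsilon\Delta$. Both are rounded up to multiples of $\theta$.

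Fix vertices $o_j,o'_j$ in the cells of $a_j,a'_j$. A *network* of class $j$ is a multiset of directed edges of $G$ that forms a flow of value $N_j$ from $o_j$ to $o'_j$, or a circulation if these coincide. Its *used* vertices are $o_j$ and the ends of its edges, and they must form one connected component. The network also has waiting times at used vertices, in multiples of $\theta$. Its *duration* is the sum of its edge durations and waiting times.

A cell $Z$ is *eligible* for $j$ if it is within distance $2\gamma$ of $a_j$. The *credit* $\mu_j(Z)$ of an eligible cell is the waiting time in $Z$ plus, except in hover mode, the time spent on its inner edges. Other cells have credit zero. We extend $\mu_j$ additively to sets of cells.

Finally, we list the $x$-coordinates of all vertical grid lines and all numbers

$$x(v)+i\epsilon^2\|v-v'\|_1/2,\qquad v,v'\in V,\quad i\in\mathbb Z,\quad |i|\le2/\epsilon^2 .$$

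We list $y$-coordinates in the same way. A *site* is a point whose two coordinates are both listed. There are $O^*(n^4)$ sites within distance $2\rho$ of any cell.

#### 2) Step Two: Dissect the Regions at Random

Let $\ell(Q)$ be the longer side of a rectangle $Q$. Starting with the regions, split every rectangle that is not a cell by a *cut* perpendicular to a longer side. The cut is chosen independently and uniformly among the grid lines in the closed middle third of that side. There are at least $\ell(Q)/(4\Delta)$ choices, and all rectangles have aspect ratio at most 3.

The rectangles with area in $(\Lambda^2(2/3)^{i+1},\Lambda^2(2/3)^i]$ form *level* $i$. A child has a higher level than its parent. Hence the rectangles of one level are disjoint and have comparable sides. Let $I=O^*(\log 2n)$ be the number of levels, and put $m=CI$.

A rectangle is *large* if $\ell(Q)\ge C\rho$. A maximal rectangle that is not large is a *tile*, and it has $O^*(1)$ cells. For large $Q$, put

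$$w(Q)=\max\{\ell(Q)/m,\ 3\rho/\epsilon\}.$$

Select at most $m$ bridges on its cut as *portals*, so that every bridge on the cut is within distance $O(\ell(Q)/m)$ of a portal.

We group radio links by a well-separated pair decomposition [7]. A *scale* is a number $\sigma=2^i\Delta$ with $i\ge0$. A *$\sigma$-block* is a maximal rectangle of the dissection whose longer side is at most $\sigma$. For an ordered pair of cells of one region at distance at least $\rho$, take the largest scale $\sigma$ at which their $\sigma$-blocks $X,Y$ satisfy $d(X,Y)\ge\sigma/\epsilon$. We call $(X,Y)$ a *link* of scale $\sigma$. All pairs of cells in $X\times Y$ produce the same link, so distinct links cover disjoint sets of pairs.

The *home* of a link is the rectangle $Q$ whose cut separates $X$ from $Y$. The link is *kept* if $Q$ is large and $\sigma\ge\epsilon w(Q)/3$. Its *weight* is $\omega=(w(Q)/\sigma)^2$.

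#### 3) Step Three: Find a Plan by Dynamic Programming

A plan has a network for each class $j$, together with nonnegative *amounts* of service time. Each amount has a *target*, which is the rectangle whose credit it uses.

- There is a *link amount* $t_j(X,Y)$ for each kept link in the region of $j$. Its target is $Y$, and it serves the POIs of $X$ at rate $f_1((1-2\epsilon)d(X,Y))$.
- There is a *local amount* $t_j(Z)$ for each cell of that region. Its target is $Z$. It may be divided among the sites $p$ within distance $2\rho$ of $Z$. From $p$, it serves the POIs $v$ of the tile containing $Z$ at rate $f_1(|p-v|)$.
- There is a *remote amount* $t_j(W)$ for each $W$ that is another region or a POI outside all regions. Its target is the region of $j$. It serves the POIs of $W$ at rate $f_1((1-2\epsilon)d(W,s))$, where $s$ is the depot of $j$.

In broadcast mode, an amount serves all its POIs simultaneously. In the other modes, its time is divided freely among them. A *plan* must satisfy five conditions.

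**(P1)** Network $j$ has duration at most $(1+c_0\epsilon)N_j\gamma$, where $c_0$ is a sufficiently large absolute constant.

**(P2)** In broadcast mode, each amount of class $j$ is at most the credit of its target. In the other modes, for every rectangle $Y$, the amounts of class $j$ with targets contained in $Y$ sum to at most $\mu_j(Y)$.

**(P3)** The amounts can be divided so that all demands are met.

**(P4)** Each network crosses the cut of a large rectangle only at its portals $e_1,\dots,e_M$, numbered along the cut. A used portal with net flow $z_i$ is traversed $|z_i|$ times, or once in each direction if $z_i=0$. For some integer $u\ge1$, the flows $z_1,\dots,z_{M-1}$ are multiples of $u$, and $\sum_{i<M}|z_i|\le2mu$.

**(P5)** Local amounts are multiples of $\theta$. For each class and large rectangle $Q$, the amounts $t$ of the kept links with home $Q$ are multiples of some positive multiple $u'$ of $\theta$, and $\sum\omega t\le(m+\sum\omega)u'$. Both sums range over these links.

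The *label* of a large rectangle records the portal traversals on its cut and the amounts of the links with that home, for all classes. A proper ancestor of $Q$ is *close* to $Q$ if its cut is within distance $9\ell(Q)/\epsilon$ of $Q$.

Let $Q$ be a tile or a large rectangle. A *partial plan* for $Q$ specifies the networks and local amounts in $Q$, the labels of the large rectangles contained in $Q$, and the labels of its close ancestors. The *terminals* of class $j$ are the ends in $Q$ of the used portals leaving $Q$, and $o_j$ if it lies in $Q$.

We require flow conservation in $Q$, conditions (P4) and (P5), and condition (P2) for the rectangles contained in $Q$, ignoring remote amounts. Every component of a network within $Q$ must contain a terminal. All durations, flows and amounts are limited to the ranges implied by (P1).

The *deficit* $D(Q)$ is the least unmet demand in $Q$ when only local amounts and links $(X,Y)$ with $X\subseteq Q$ are used. Unmet demand means the maximum over POIs in broadcast mode, and the sum over POIs otherwise.

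The *signature* of a partial plan consists of the labels of the close ancestors and, for each class:

- the duration of the network in $Q$;
- the *residual credit*, which is $\mu_j(Q)$ minus, except in broadcast mode, the link and local amounts with targets contained in $Q$;
- the partition of the terminals by components.

For each signature we keep a partial plan of least deficit. For a tile, we enumerate all partial plans and compute their deficits by linear programming. For a large rectangle with children $Q_1,Q_2$, we enumerate its label, the labels of its close ancestors, and consistent entries for the children. If $S$ is the sum of amount times rate over all classes and kept links $(Q,Y)$, then

$$D(Q)=\begin{cases}\max\{0,\ \max(D(Q_1),D(Q_2))-S\}&\text{in broadcast mode,}\\ \max\{0,\ D(Q_1)+D(Q_2)-S\}&\text{otherwise.}\end{cases}\tag{3}$$

Finally, we try every choice of one entry per region that satisfies (P1). A linear program decides whether remote amounts drawn from the residual credits can cover the deficits of the regions and the demands outside them. If no choice succeeds, this run fails.

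#### 4) Step Four: Turn the Plan Into Balanced Tours

(a) By Euler's theorem, decompose network $j$ into $N_j$ walks from $o_j$ to $o'_j$.

(b) In tiles that contain POIs, replace credit from motion by waiting. While a walk traverses an inner edge of such a tile at least three times, replace two traversals by equally long waiting at an end of the edge. Connectivity and degree parities are preserved, so the remaining edges can be ordered into a walk with the same ends. For each remaining traversal of such an edge, add waiting equal to its duration.

(c) Allocate each amount to credited time in its target, using only waiting time in tiles that contain POIs. Outside broadcast mode, allocate disjoint times, taking smaller targets first. For local amounts, add round trips from the waiting vertices to the prescribed sites, and move the corresponding waiting there.

(d) Extend each walk to start at $a_j$ and end at $a'_j$. Apply the nearest-point projection onto the square of side $6\gamma$ centered at $a_j$.

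(e) If a walk lasts longer than $\epsilon$, cut it at time multiples of $\epsilon$. Join both ends of each piece to $a_j$ to form a loop, and replace the walk itself by the segment $a_ja'_j$. Each class now has $N_j$ paths and some loops.

(f) For each itinerary, distribute the paths class by class, one per vehicle, giving longer paths to less loaded vehicles. Then give the loops, one at a time, to a least loaded vehicle of that itinerary.

### C. Algorithm Analysis

Lemmas 1–4 show that a plan is likely to exist when the itineraries are correct. Lemma 5 shows that we find one, and Lemma 6 analyzes the resulting tours.

*Lemma 1:* For every point $p$ of a region, there is a site $p'$ with $|p-p'|\le\rho$ and $|p'-v|\le(1+\epsilon)|p-v|$ for all $v\in V$.

*Proof:* Let $v_0$ be a POI nearest to $p$, at distance $y$. Any point within distance $\epsilon y$ of $p$ has the second property. If $y\ge\rho$, take a nearest grid point.

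If $y<\rho$, take $p'=v_0$, unless some POI $v_1$ has $d:=|v_0-v_1|>(1+\epsilon)|p-v_1|$. In that case $d>y$ and $d\le y+d/(1+\epsilon)$, so $d\le2y/\epsilon$. The coordinates listed for $(v_0,v_1)$ then give a site within distance $\epsilon^2d/2\le\epsilon y$ of $p$. □

To track service in the analysis, we use *tokens* $(j,Z,p,\tau,U)$. Such a token says that class $j$ uses $\tau>0$ units of its credit in cell $Z$ to serve the set $U\subseteq V$ from position $p$. A finite set of tokens is *valid* if the following hold.

**(T1)** Each position $p$ is a site within distance $2\rho$ of $Z$. Outside broadcast mode, $|U|\le1$.

**(T2)** The tokens of class $j$ in $Z$ have total time at most $\mu_j(Z)$.

**(T3)** For each $v$, the sum of $\tau f_1(|p-v|)$ over the tokens with $v\in U$ is at least $b_v$.

*Lemma 2:* Suppose that a feasible schedule follows the itineraries. Then there are networks with durations between $N_j\gamma$ and $(1+O(\epsilon))N_j\gamma$, and valid tokens whose cells lie within distance $\gamma+\delta$ of the respective waypoints $a_j$.

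*Proof:* Divide each leg into slots of duration $\rho$. Consider a slot whose endpoints span a chord of length $c\le\rho$. The chord crosses $O(1/\epsilon)$ cell sides. Move each crossing to a nearest port, and move each endpoint to a fixed vertex of its cell. This gives a walk in $G$ of duration at most $c+O(\Delta)$ that visits only cells meeting the chord.

Add waiting until the walk lasts at least $\rho$ and has credit at least $\rho$, or at least $\rho-c$ in hover mode. Its duration is then at most $\rho+O(\Delta)=(1+O(\epsilon))\rho$. The credit covers the service time in the slot, since in hover mode that time is at most $\rho-c$.

Replace the original serving positions by sites, using Lemma 1. Group the service time by site and served set, and distribute it over the credit of the walk. Each original position is within distance $\rho$ of every point of the chord, so (T1)–(T3) hold.

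Concatenate the slots of each leg and join the ends to $o_j$ and $o'_j$. This costs $O(\delta)=O(\epsilon\gamma)$ per leg. All chords lie within distance $\gamma+\delta$ of $a_j$. □

In the next two lemmas, the hidden constants do not depend on $C$.

*Lemma 3:* Let $(X,Y)$ be a link of scale $\sigma$, and let $Q$ be a rectangle.

(i) The diameter of $X\cup Y$ is less than $3\sigma/\epsilon$, and $\ell(X),\ell(Y)>\sigma/3$.

(ii) $Q$ is the home of $O^*(\ell(Q)/\sigma)$ links of scale $\sigma$. Each cell lies in the target of $O^*(1)$ links of that scale.

(iii) If $(X,Y)$ is kept, $v\in X$, and $p$ is within distance $2\rho$ of $Y$, then $d=d(X,Y)$ satisfies
$$(1-2\epsilon)d\le|p-v|\le(1+5\epsilon)d.\tag{4}$$
The same holds for a remote amount of class $j$, with $v\in W$, $d=d(W,s)$ and $|p-a_j|\le3\gamma$.

(iv) $Q$ has $O(1/\epsilon)$ close ancestors. If $X\subseteq Q$ or $Y\subseteq Q$, and the home of the link is a proper ancestor of $Q$, then that ancestor is close.

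*Proof:* The $2\sigma$-blocks containing $X$ and $Y$ are at distance less than $2\sigma/\epsilon$ and have diameters at most $2\sqrt2\sigma$. The parents of $X$ and $Y$ have longer sides exceeding $\sigma$. This proves (i).

The $\sigma$-blocks in links are thus disjoint rectangles with sides between $\sigma/9$ and $\sigma$. Each has $O^*(1)$ others within distance $3\sigma/\epsilon$. A link with home $Q$ has $\sigma<\ell(Q)$ and lies within that distance of the cut. An area count gives (ii).

For a kept link we have $\rho\le\sigma\le\epsilon d$, which gives (4). For a remote amount we have $|p-s|\le2\le2\epsilon d$, and $W$ has diameter at most $\sqrt2\epsilon d$. This gives (4) again.

The vertical cuts of ancestors that lie to the left of $Q$ are at least $\ell(Q)/3$ apart, because each is in the middle third of a side of length at least $\ell(Q)$. The same holds in the other three directions, which bounds the number of close ancestors. The last claim follows from (i), since $3\sigma/\epsilon<9\ell(Q)/\epsilon$. □

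*Lemma 4:* If a feasible schedule follows the itineraries, then a plan exists with probability at least $1/2$.

*Proof:* Let $\beta_i$ be the largest possible value of $w(Q)/\ell(Q)$ for a large rectangle of level $i$, or zero if there can be none. Side lengths decrease geometrically with the level, so

$$\sum_i\beta_i\le\frac Im+O\Big(\frac1{\epsilon C}\Big)=O^*(1/C).\tag{5}$$

We take $C$ large enough that $2\Lambda\sum_i\beta_i\le\gamma/2$.

Start with the networks and tokens of Lemma 2, and reveal the cuts level by level. At each large rectangle $Q$, apply the next two operations to every class. Write $\ell=\ell(Q)$ and $w=w(Q)$, and suppose that the cut is vertical.

*Projecting service.* The *strip* consists of the cells of $Q$ within distance $w$ of the cut. Let $(j,Z,p,\tau,U)$ be a token in the strip, and let $Q'$ be the child not containing $Z$. If $U$ has POIs in $Q'$, remove them from $U$ and give them to a new token $(j,Z',p',\tau,U\cap Q')$. Here $Z'$ is the cell of $Q'$ that touches the cut in the row of $Z$, and $p'$ is the point of $Q'$ nearest to $p$.

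Each coordinate of $p'$ is a coordinate of $p$ or of a grid line, so $p'$ is a site. Projection onto $Q'$ does not increase distances, fixes the POIs of $Q'$, and maps $Z$ into $Z'$. Hence (T1) and (T3) are preserved. Successive copies of a token move by at most $2\Lambda\sum_i\beta_i\le\gamma/2$ in total, so their cells remain eligible.

To restore (T2), divide $Q$ into boxes of $\lceil w/\Delta\rceil$ rows and columns, truncated at its boundary. For each box with a token in the strip, attach a closed walk at a used vertex of that token's cell. The walk stays in $Q$ and visits all cells that touch the cut in the rows of the box. It can be chosen to have duration $O(w)$ and to cross the cut twice. For each cell $Z$ from which tokens were copied, add waiting in $Z'$ equal to the former credit of $Z$.

*Rounding crossings.* Suppose that the network now crosses the cut $N'\ge1$ times. Reroute each crossing through a nearest portal, along the two sides of the cut, at cost $O(w)$ each.

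Let $z_i$ be the net flow from left to right through $e_i$, and let $u=\lceil N'/m\rceil$. For $1\le i<M$, let $c_i\in\{0,\dots,u-1\}$ be the residue of $z_1+\dots+z_i$ modulo $u$, and put $c_0=0$. Add $c_i$ copies of the cycle that runs along both sides of the cut, crossing leftwards at $e_i$ and rightwards at $e_{i+1}$.

For $i<M$, the new flow $z_i-c_i+c_{i-1}$ is a multiple of $u$. The absolute values of these flows sum to at most $N'+mu\le2mu$. The cycles cost $O((u-1)\ell)=O(N'w)$.

The network stays connected. Indeed, consecutive cycles share a portal, and if $c_i>0=c_{i-1}$, then $z_i\ne0$, so $e_i$ was already used. Deleting superfluous pairs of opposite portal traversals gives (P4). No credit is lost, and later operations do not cross this cut.

*Defining the amounts.* After the last level, let each link or remote amount be the total time of the tokens of its class that lie in its target and serve at least one of its POIs. Let $t_j(Z)$ be the total time of the class-$j$ tokens in $Z$ that serve a POI in the tile of $Z$. Then (T2) implies (P2).

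Consider a token in $Z$ that serves a POI $v$ in another tile of the same region. The rectangle $Q$ whose cut separates them is large. Tokens created at $Q$ or below it serve only POIs on their own side of this cut. Thus the token existed before $Q$ was processed, and it was outside the strip. The cell of $v$ is therefore at distance more than $w(Q)$ from $Z$. So the link of these two cells exists, and it is kept by Lemma 3(i).

It follows that every service contribution belongs to some amount. By (4), the rate of a link or remote amount is at least the rate provided by each of its tokens. Local amounts can use the tokens' own sites. Hence (T3) implies (P3).

*Rounding the amounts.* For each class and large $Q$, let $\Omega_j(Q)=\sum\omega t$, summed over the kept links with home $Q$. Let $u'$ be the least positive multiple of $\theta$ that is at least $\Omega_j(Q)/m$. Round these link amounts up to multiples of $u'$, and round local amounts up to multiples of $\theta$. This gives (P5).

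Whenever an amount increases, add equally long waiting in the cell of one of its tokens. This preserves (P2). By Lemma 3(ii), $Q$ is the home of $O^*(\ell/w)=O^*(m)$ kept links. The waiting added for them is thus $O^*(\Omega_j(Q)+m\theta)$. For small enough $\theta$, all terms involving $\theta$ sum to at most $\epsilon\gamma$.

*Bounding the cost.* Fix a class and a level $i$, and condition on all earlier cuts. Let $\Phi$ be the initial duration of the network plus all additions so far. For every large $Q$ of this level we have $w(Q)\le\gamma\le\Phi$, and these widths are within a constant factor of a common value $w$.

The network is connected, so it meets $O(1+\Phi/w)=O(\Phi/w)$ boxes over all rectangles of the level. Each box meets its strip with probability $O(\beta_i)$. Hence the closed walks, together with the treatment of their crossings, have expected cost $O(\beta_i\Phi)$. Each cell lies in its strip with probability $O(\beta_i)$, so the same bound holds for the copied waiting.

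The network has at most $\Phi/(\epsilon\Delta)$ bridge traversals. One that lies in $Q$ is on the cut with probability at most $4\Delta/\ell(Q)$, and it then costs $O(w)$. The expected total is $O^*(\beta_i\Phi)$.

It remains to bound $\Omega_j(Q)$. The tokens counted in it existed before $Q$ was processed. A token at distance $y$ from the cut contributes only at scales $\sigma\ge\epsilon\max\{w(Q),y\}/3$, and to $O^*(1)$ links per scale. Whatever the later cuts are, its total weight is therefore $O^*(\min\{1,w^2/y^2\})$. The average of this bound over the position of the cut is $O^*(w/\ell(Q))$. Thus the sum of $\Omega_j(Q)$ over level $i$ has expectation $O^*(\beta_i\Phi)$.

Each level therefore multiplies the expectation of $\Phi$ by at most $1+O^*(\beta_i)$. By (5), the expected sum of all additions, apart from the $\theta$ terms, is $O^*(1/C)$ times the initial duration. Choose $C$ so that this factor is at most $\epsilon/(2J)$. Markov's inequality and a union bound give (P1) for all classes with probability at least $1/2$. □

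*Lemma 5:* Step Three runs in polynomial time and finds a plan whenever one exists.

*Proof:* We first count the labels of a large rectangle for one class. There are at most $2^m$ sets of used portals. The numbers $u$, $z_M$ and $u'/\theta$ may be taken to be polynomially bounded in $n$ and $K$. The integer vector $(z_i/u)_{i<M}$ has $\ell_1$-norm at most $2m$, which leaves $2^{O(m)}$ possibilities.

The nonnegative integers $t/u'$ have weighted sum at most $A=m+\sum\omega=O^*(m)$. The number of such vectors is at most

$$e^{A}\prod_{\text{links}}\ \sum_{i\ge0}e^{-\omega i}\ \le\ e^{A}\prod_{\text{links}}(1+1/\omega).$$

By Lemma 3(ii), the logarithm of the last product is at most

$$\sum_{\text{scales }\sigma\ge\epsilon w/3}O^*(\ell/\sigma)\log(1+\sigma^2/w^2)=O^*(\ell/w)=O^*(m).$$

Since $m=O^*(\log2n)$, there are polynomially many labels, and they can be listed in polynomial time. By Lemma 3(iv), a signature contains $O^*(1)$ labels.

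Each side of a rectangle lies on at most one cut, so at most $4m$ portals leave it. By planarity, the components of a network induce a noncrossing partition of their ends. Including $o_j$, this gives $2^{O(m)}$ partitions. Durations and residual credits take polynomially many values. Hence there are polynomially many signatures. A tile has $O^*(1)$ edges, so its partial plans can also be listed in polynomial time.

For correctness, note that an ancestor close to a child of $Q$ is either $Q$ or close to $Q$. By Lemma 3(iv), the signature of $Q$ determines all boundary traversals and the amounts of all links with exactly one member contained in $Q$. The signatures of the children and the enumerated labels thus determine the signature of $Q$, and they allow us to check (P2) and connectivity at $Q$.

Two partial plans with the same signature are therefore interchangeable, except for their deficits. Since (3) is monotone, keeping the smaller deficit loses nothing. In a whole region, the only terminal of class $j$ is $o_j$, so its network is connected. The final linear program checks the remaining parts of (P2) and (P3). □

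*Lemma 6:* Given a plan, Step Four produces a $(1+O(\epsilon))$-feasible schedule in which vehicle $k$ follows a polygonal tour through all its waypoints and has $T_k\le q_k\gamma+O(\epsilon)$.

*Proof:* After (b), the waiting time in each cell of a tile with POIs is at least the former credit of that cell. The rectangles form a laminar family, so (P2) makes the allocation in (c) possible. In broadcast mode, the amounts of one class that serve a given POI have disjoint targets. Thus no time is counted twice for that POI.

All service takes place within distance $2\rho$ of the eligible cell that supplies its credit. It is therefore within distance $3\gamma$ of $a_j$, and (d) does not move it. Local amounts are delivered at their sites. By (4), all other amounts attain their stated rates in (1) with

$$\lambda=\frac{(1+\epsilon)(1+5\epsilon)}{1-2\epsilon}=1+O(\epsilon).$$

Steps (e) and (f) change only who performs the service and when. Hence the schedule is $\lambda$-feasible.

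The tiles with POIs have $O^*(n)$ edges and vertices, and each vertex makes trips to $O^*(n^4)$ sites. Thus (b)–(d) add $O^*(n^5\Delta)\le\epsilon\gamma$ to each walk. Step (e) adds $O(\gamma/\epsilon)=O(\epsilon)$ times the duration of each walk that it cuts. Afterwards, class $j$ has total duration at most $(1+O(\epsilon))N_j\gamma$, and each path or loop lasts at most $2\epsilon$.

Adding a nonincreasing sequence to a nondecreasing one gives a sequence whose range is at most the larger of the two ranges. The loads within one itinerary therefore differ by at most $2\epsilon$ after each round of paths. Giving a loop to a least loaded vehicle preserves this property. The average load is at most $(1+O(\epsilon))q_k\gamma$, and $q_k\gamma\le1$. □

**Theorem 1:** Fix $\epsilon>0$ and the number $\kappa$ of depot locations. In each of the three modes, and for every common nonincreasing rate function, there is a randomized algorithm that runs in time polynomial in the input size and $K$ and, with probability at least $1/2$, returns a $(1+\epsilon)$-feasible schedule of duration at most $(1+\epsilon)OPT$.

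*Proof:* We have $\max_vb_v/K\le OPT\le\sum_v(2|v-s_1|+b_v)$. Algorithm 1 thus tries polynomially many values of $B$, including one with $OPT<B\le(1+\epsilon)OPT$. For this value, take a feasible schedule of duration at most $B$ and extend every trajectory to duration $B$ by waiting. Rounding the positions at the ends of the legs gives itineraries that this schedule follows.

Their distribution is among the $(K+1)^{O^*(1)}$ that are tried. By Lemmas 4–6, that run gives a schedule of duration $(1+O(\epsilon))B$ with probability at least $1/2$. Every schedule produced in any run is $(1+O(\epsilon))$-feasible. Rescaling $\epsilon$ completes the proof. □

**Corollary 1:** If $f$ also satisfies (2) for a fixed $\alpha$, the schedule in Theorem 1 can be made feasible.

*Proof:* Slow a $\lambda$-feasible schedule down by the factor $\lambda^\alpha$. This multiplies all service times by $\lambda^\alpha$, and $\lambda^\alpha f(d)\ge f(d/\lambda)$. Apply this to Theorem 1 with a sufficiently small accuracy parameter. □

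## IV. Approximation Scheme for the Rooted Min-Max Cycle Cover Problem With Neighborhoods

The problem of [1] needs two further ingredients. Its service times are indivisible, and its rate function violates (2).

### A. Algorithm

Let $\xi$ be a small accuracy parameter with $1/\xi$ an integer. We use Section III with $\epsilon=\xi^4$. The quantity

$$c^*=\max_v\min_k\big(h(v)+2\max\{0,|v-s_k|-R\}\big)$$

satisfies $c^*\le OPT\le nc^*$, and the case $c^*=0$ is trivial. Adding $\xi c^*/n$ to every service time increases the optimum by a factor of at most $1+\xi$, so we assume $h(v)>0$. After guessing and scaling, we have $OPT\le1\le(1+\xi)OPT$. Put $R_0=\min\{R,1\}$. A POI is *heavy* if $h(v)>\xi$, and *light* otherwise.

#### 1) Step One: Guess Profiles and Assign Heavy POIs

A *profile* of vehicle $k$ consists of an itinerary, a multiset of *slots*, and a budget $L_k\ge0$. Slot sizes are multiples of $\xi^2$ greater than $\xi$, and $L_k$ is a multiple of $\xi$. We require

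$$q_k\gamma+(\text{total slot size})+L_k\le1+3\xi.\tag{6}$$

There are $O^*(1)$ profiles, and we enumerate the number of vehicles with each.

Vehicle $k$ is *near* $v$ if one of its waypoints is within distance $R+2\gamma$ of $v$. By bipartite matching, assign each heavy POI $v$ to its own slot of size at least $h(v)$ on a near vehicle.

#### 2) Step Two: Assign Light POIs

If $R\ge1$, or if there are no light POIs, let each vehicle follow the polygon through its waypoints. By linear programming, assign the light POIs fractionally to near vehicles, within the budgets $L_k$.

Otherwise, run Section III-B on the light POIs with the given itineraries. Use hover mode, demands $b_v=h(v)$, and the indicator function of $[0,R]$ as $f$. This gives tours and a fractional assignment.

In both cases, round the assignment by the theorem of Lenstra, Shmoys and Tardos [8]. It converts a fractional assignment of jobs to machines into an integral one within the same support, in polynomial time, and increases each load by at most the largest job size.

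#### 3) Step Three: Reach the Disks

Serve each heavy POI by a detour of length at most $4\gamma$ from a waypoint. If $R>0$, apply Lemma 7 below to each tour. Discard guesses for which some step fails, and return the best remaining solution.

### B. Algorithm Analysis

*Lemma 7:* Let $\Gamma$ be a closed polygonal curve of length $L$, let $R_0>0$, and let $\zeta=O(\xi^4R_0)$. For sufficiently small $\xi$, one can add to $\Gamma$ detours of total length $O(\xi)(L+R_0)$ that reach every disk of radius at least $R_0$ within distance $\zeta$ of $\Gamma$. The detours needed for $n$ given disks can be found in polynomial time.

*Proof:* Divide $\Gamma$ into at most $L/l+1$ pieces of length at most $l=\xi^2R_0$. Fix a piece, and put the origin on it. Let $u_1,\dots,u_{1/\xi}$ be unit vectors spaced at angle $\varphi=2\pi\xi$, indexed cyclically. Let $z_i$ maximize $u_i\cdot z$ over the piece, and put

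$$\eta_i=(u_{i+1}-u_i)\cdot(z_{i+1}-z_i)\ge0 .$$

Summation by parts gives

$$\sum_i\eta_i=(2-2\cos\varphi)\sum_iu_i\cdot z_i\le\varphi^2l/\xi=O(\xi l).$$

At $z_i$, attach a spike in direction $u_i$ of length $2(\eta_i+\zeta+2l^2/R_0)$, traversed out and back. Since $\zeta+l^2/R_0=O(\xi^2l)$, the spikes of the piece have total length $O(\xi l)$. In particular, each is shorter than $l$.

Let a point $z$ of the piece lie outside a disk of radius at least $R_0$, at distance at most $\zeta$ from it. That disk contains a disk of radius $R_0$ with center $z+du$, where $|u|=1$ and $R_0<d\le R_0+\zeta$. Write $u=au_i+bu_{i+1}$ with $a,b\in[0,1]$. By the choice of $z_i$ and $z_{i+1}$,

$$u\cdot z\le u\cdot z_i+b\,u_{i+1}\cdot(z_{i+1}-z_i)\le u\cdot z_i+\eta_i .$$

Let $y$ be the vector from $z$ to the tip of spike $i$. Since $u\cdot u_i\ge1/2$, we have $u\cdot y\ge\zeta+2l^2/R_0$. Also $|y|\le2l$. Hence

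$$|du-y|^2\le d^2-2d\zeta-4l^2+4l^2\le(d-\zeta)^2\le R_0^2,$$

so the tip lies in the disk. For $n$ given disks, at most $n$ pieces need to be processed. □

**Theorem 2:** Fix $\epsilon>0$ and the number of depot locations. For any number of vehicles, any common radius $R\ge0$ and any service times, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a solution to the rooted min-max cycle cover problem with neighborhoods whose largest tour time is at most $(1+\epsilon)OPT$.

*Proof:* From each optimal tour, remove the service of its heavy POIs, and also that of its light POIs if $R\ge1$. Pad the remaining trajectory to the next positive multiple of $\gamma$ and take an itinerary that it follows. Round the heavy service times up to obtain slots. Let $L_k$ be the removed light service time, rounded up to a multiple of $\xi$.

A tour has fewer than $1/\xi$ heavy POIs, so these profiles satisfy (6). Every vehicle is near each POI that it serves in the optimal solution. Hence the matching exists, and so does the fractional assignment when $R\ge1$. When $R<1$, Lemmas 4–6 provide the tours and the fractional assignment with probability at least $1/2$.

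By (6) and Lemma 6, travel, fractional light service and heavy service together take time $1+O(\xi)$ per vehicle. Rounding adds at most $\xi$, and the heavy detours add $O(\gamma/\xi)=O(\xi)$.

Each light POI is within distance $R+O(\xi^4R_0)$ of its assigned tour. For $R\ge1$ this follows from the definition of near, and for $R<1$ it follows from Lemma 6. If $R=0$, the tour already visits the POI. Otherwise, Lemma 7 reaches all the assigned disks at a further cost of $O(\xi)$ per tour.

The largest tour time is therefore $(1+O(\xi))OPT$. Choosing $\xi$ small enough completes the proof. □

## V. Related Work

Frederickson *et al.* [9] introduced tour splitting for single-depot min-max routing and obtained a ratio below $2.5$ in general metrics. For points in the plane, Monroe and Mount [6] gave a PTAS for a fixed number of vehicles. They asked for a scheme that is polynomial in both $n$ and $K$. For one vehicle and overlapping unit disks, Dumitrescu and Tóth [10] obtained the factor $6.75$ with an additive term, and Bandyapadhyay *et al.* [11] later gave a PTAS. Deng *et al.* [1] used the algorithm of [10] to treat several vehicles with neighborhoods and service times. Theorem 2 handles disks, service times and arbitrarily many vehicles together.

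Distance-dependent rates have mainly been studied in wireless communications. Xu *et al.* [2] maximized the minimum energy delivered by one UAV, and Zeng *et al.* [3] minimized the completion time of multicasting. Zhan and Zeng [4] minimized the largest completion time of several UAVs collecting data. These works combine routing heuristics with convex optimization. Hu *et al.* [12] found globally optimal charging trajectories for nodes on a line and left the planar case to future work. Gong *et al.* [13] studied data collection along a line. The models differ in their objectives and side constraints, and we do not cover sensor energy budgets or power control.

Several of our tools come from earlier work. Random dissections, portals and the associated dynamic program are due to Arora [5]. Arora *et al.* [14] encoded the interaction across a cut with constantly many bits per portal for the $k$-median problem. Cohen-Addad *et al.* [15] repaired service connections that are cut at too high a level of a decomposition. Our links are the well-separated pairs of Callahan and Kosaraju [7], and the treatment of heavy POIs follows Hochbaum and Shmoys [16].

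For capacitated vehicle routing, Das and Mathieu [17] used rounded descriptions of many tours at portals. Sitters [18] reduced that problem to finding many paths with common endpoints, which is close in spirit to our classes. Both of these schemes take quasi-polynomial time.

## VI. Conclusion

We have shown that, with a fixed number of depot locations, any number of vehicles can be scheduled almost optimally in polynomial time when service depends on distance and continues during travel. Demands are met exactly for rates of at most polynomial decay and for the disk model of Deng *et al.* For other nonincreasing rates, they are met after an arbitrarily small discount of distances. Our results do not cover an unbounded number of depot locations, the rootless variant, interference between vehicles, or a different rate function for each POI.
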